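# The deterministic resolvent complexity of composite saddle-point problems in the ℓ₁ and nuclear norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines, up to logarithmic factors, how many Euclidean resolvent evaluations a deterministic method needs to solve a composite bilinear saddle-point problem whose constants are measured in the $\ell_1$ norm. The smooth term and the linear operator are known to the method, and no other work is counted. Let $\kappa=a/\varepsilon+\sqrt{L/\varepsilon}$, where $a$ bounds the operator, $L$ is the smoothness constant and $\varepsilon$ is the tolerance. If the feasible sets lie in the unit $\ell_1$ ball of $\mathbb R^n$, the complexity is $\min\{n,\,n^{1/4}\sqrt\kappa,\,\kappa^2\}$. If only a saddle-point is known to lie in the unit balls, and the gap is restricted to them, the third term disappears. Matching bounds are also proved for the nuclear norm. The middle term is attained by a new method which applies to arbitrary compact convex sets. Its evaluation count grows like $\varepsilon^{-1/2}$ in the bilinear term and $\varepsilon^{-1/4}$ in the smooth term, with Gaussian widths in place of diameters.

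**Keywords:** saddle-point problem, resolvent, complexity, lower bound, entropy, Gaussian width, Wills functional.

**AMS subject classifications:** 90C60, 90C25, 90C47, 52A39.

## 1 Introduction

Many structured convex problems have the form

$$\min_{x\in X}\max_{y\in Y}\ \Psi(x,y):=f(x)+\langle Ax,y\rangle+g_1(x)-g_2(y),\tag{1}$$

where $f$ is smooth and convex, $A$ is linear, and $g_1,g_2$ are proper closed convex functions with domains $X,Y$. Splitting methods access $g_1$ and $g_2$ through their Euclidean *resolvents*

$$\operatorname{prox}_{\lambda g_i}(c):=\operatorname{argmin}_u\ \lambda g_i(u)+\tfrac12\|u-c\|^2,\qquad\lambda>0.\tag{2}$$

He and Monteiro [7] gave an accelerated hybrid proximal extragradient (HPE) method for (1). When $X$ and $Y$ have Euclidean diameters $D_X$ and $D_Y$, and $\nabla f$ is $L_f$-Lipschitz, it reaches duality gap $\varepsilon$ with

$$\mathcal O\Big(1+\frac{\|A\|D_XD_Y}{\varepsilon}+D_X\sqrt{\frac{L_f}{\varepsilon}}\Big)\tag{3}$$

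resolvent evaluations. Their test problems are posed on simplices and on sets of unit-trace positive semidefinite matrices, and they close by proposing to make the method benefit from the entropy geometry of these sets.

To describe what is at stake, let $|\cdot|$ be either the $\ell_1$ norm on $\mathbb R^n$ or the nuclear norm on $\mathbb R^{n\times n}$. Denote its dual norm by $|\cdot|_*$ and its unit ball by $\mathbb B$. Suppose that both variables belong to this space and that

$$|Ax|_*\le a|x|,\qquad|\nabla f(x)-\nabla f(x')|_*\le L|x-x'|\qquad\forall x,x'.\tag{4}$$

For $X,Y\subseteq\mathbb B$, methods based on the entropy or a similar function need about

$$\kappa:=\frac a\varepsilon+\sqrt{\frac L\varepsilon}$$

iterations, whereas (3) can be as large as $n\kappa$. These methods, however, replace (2) by a Bregman subproblem, which need not be easy when (2) is. This paper determines how much of the gain is available from (2) alone.

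A *method* is a deterministic procedure which knows $f$ and $A$, evaluates (2) at adaptively chosen $i$, $c$ and $\lambda$, and outputs a point of $X\times Y$. Only resolvent evaluations are counted. We consider two classes of instances satisfying (4):

- the *bounded class*, in which $X,Y\subseteq\mathbb B$ and the error is the duality gap;
- the *general class*, in which some saddle-point lies in $\mathbb B\times\mathbb B$ and the error is the gap restricted to $\mathbb B\times\mathbb B$, as defined in (5) below.

Let $\mathcal N_b$ and $\mathcal N_g$ be the least numbers of evaluations which guarantee error at most $\varepsilon$ on these classes.

**Theorem 1.1.** *Let $n\ge2$ and $\kappa\ge1$. Up to factors polylogarithmic in $n\kappa$, the complexities are as follows.*

| Norm | $\mathcal N_b$ | $\mathcal N_g$ |
|---|---|---|
| $\ell_1$ | $\min\{n,\ n^{1/4}\sqrt\kappa,\ \kappa^2\}$ | $\min\{n,\ n^{1/4}\sqrt\kappa\}$ |
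| nuclear | $\min\{n^2,\ n^{3/4}\sqrt\kappa,\ \kappa^2\}$ | $\min\{n^2,\ n^{3/4}\sqrt\kappa,\ \sqrt n\,\kappa\}$ |

*The lower bounds lose only absolute constants. The upper bounds for the second terms are $\mathcal O(n^{1/4}\sqrt{\kappa\log n})$ and $\mathcal O(n^{3/4}\sqrt\kappa)$. The $\ell_1$ lower bound on $\mathcal N_b$ holds even when $g_1$ and $g_2$ are indicator functions of polytopes in the unit simplex.*

For example, if $n=\kappa^t$ with $t$ fixed, the bounded $\ell_1$ class has exponent $\min\{t,\,t/4+1/2,\,2\}$ in $\kappa$. Euclidean resolvents therefore match the entropic count exactly when $t\le2$. For $t\ge6$ they give no better exponent than linear minimization oracles. At $t=2$, cutting-plane and conditional gradient methods both need about $\kappa^2$ steps, and the new bound is about $\kappa$.

The upper bound is not specific to these two norms. Theorem 4.3 shows that, for arbitrary known compact convex sets $X$ and $Y$, the bound (3) can be replaced, up to an additive logarithm, by

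$$\mathcal O\left(\sqrt{\frac{w(X)\,w(A^*Y)+w(Y)\,w(AX)}{\varepsilon}}+\Big(\frac{\tau\,w(X)^2}{\varepsilon}\Big)^{1/4}\right).$$

Here $w$ is the Gaussian width and $\tau$ is the sum of the coordinatewise smoothness constants of $f$.

Section 2 collects the assumptions and the geometric tools. Section 3 develops a centroid framework for the sum of a subdifferential and a skew operator. Section 4 applies it to (1) and proves the upper bounds of Theorem 1.1. Section 5 proves the lower bounds, and Section 6 lists what remains open.

### 1.1 Most closely related works

The bound (3) and its entropic counterpart go back to Nesterov's smoothing technique [19]; see also [3, 4]. Kolossoski and Monteiro [12] developed an accelerated non-Euclidean HPE method based on Bregman subproblems. Ouyang and Xu [20] proved (3) optimal in Euclidean geometry when $f$ and $A$ are hidden behind an oracle. Karmarkar, O'Carroll and Sidford [11] solved zero-sum games with about $\varepsilon^{-2/3}$ matrix-vector products. In both of these works the feasible sets are known and $A$ is not, which is the reverse of our setting.

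The dimension terms in Theorem 1.1 are those of classical cutting-plane methods [17, 18]. The term $\kappa^2$ is that of methods based on linear minimization [8, 9]. The new parts are the terms in $\sqrt\kappa$ and the lower bounds.

The idea that a feasible set much smaller than the Euclidean ball permits faster rates appears in Bullins et al. [2] and Loginov et al. [14]. The latter obtain a rate of about $k^{-2}$ for Lipschitz monotone operators on the $\ell_1$ ball. For bilinear games their constant is the spectral norm, which under (4) gives about $\sqrt{n\kappa}$ operator evaluations. Our bound allows arbitrary $g_1,g_2$, and its dimension factor is $n^{1/4}$.

Several ingredients below are borrowed. The cuts of Section 3 are of the type used by Solodov and Tseng [22], and the final averaging is an accuracy certificate in the sense of [17]. Intrinsic volumes and centroids of enlarged convex bodies have been used in contextual search [6, 21]. Section 5 combines the resisting oracle of [18] with the sparsity argument for conditional gradient methods [8]. Its new element is a polytope on which each exact projection reveals at most one new vertex.

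## 2 Preliminaries

This section first fixes the notation and the standing assumptions. It then reviews the facts needed from convex geometry.

### 2.1 Notation and assumptions

The variables of (1) lie in finite-dimensional inner product spaces $\mathcal X$ and $\mathcal Y$. The symbol $\|\cdot\|$ denotes the Euclidean norm, which is the Frobenius norm for matrix variables, and the induced norm for linear operators. The diameter of a set $C$ is $D(C)$. We assume:

**A.1)** $g_1,g_2$ are proper closed convex functions and $A:\mathcal X\to\mathcal Y$ is linear;

**A.2)** $f$ is convex on $\mathcal X$ with $L_f$-Lipschitz gradient, where $L_f>0$, and for some orthonormal basis $\{e_i\}$ and constants $L_i\ge0$ with sum $\tau$,
$$f(x+te_i)\le f(x)+t\langle\nabla f(x),e_i\rangle+L_it^2/2\qquad\forall x,t,i;$$

**A.3)** $U\subseteq\mathcal X$ and $V\subseteq\mathcal Y$ are known compact convex sets, and $U\times V$ contains a saddle-point $(x^*,y^*)$ of (1).

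For $(\tilde x,\tilde y)\in X\times Y$, the restricted gap [3] is

$$\operatorname{gap}(\tilde x,\tilde y):=\sup\{\Psi(\tilde x,y)-\Psi(x,\tilde y):x\in X\cap U,\ y\in Y\cap V\}.\tag{5}$$

If $X\subseteq U$ and $Y\subseteq V$, this is the duality gap. In that case a saddle-point exists automatically, because a maximal monotone operator with bounded domain has a zero. Thus the bounded class is contained in the general class.

### 2.2 Gaussian widths and the Wills functional

Let $C$ be a nonempty compact convex subset of an $N$-dimensional Euclidean space, and let $\gamma$ be a standard Gaussian vector. The *Gaussian width* of $C$ and its *Wills functional* at scale $\sigma>0$ are

$$w(C):=\mathbb E\max_{c\in C}\langle\gamma,c\rangle,\qquad\mathcal W_\sigma(C):=(2\pi\sigma^2)^{-N/2}\int\exp\Big(-\frac{\operatorname{dist}(\zeta,C)^2}{2\sigma^2}\Big)d\zeta.$$

Both $\mu=w$ and $\mu=D$ are monotone under inclusion and satisfy

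$$\mu(tC)=|t|\,\mu(C),\qquad\max\{\mu(C+C'),\mu(C\times C')\}\le\mu(C)+\mu(C').\tag{6}$$

**Proposition 2.1.** *The following statements hold:*

*(a) if $\xi$ has a log-concave density, every closed halfspace containing $\mathbb E\xi$ has probability at least $1/e$;*

*(b) $0\le\log\mathcal W_\sigma(C)\le\min\big\{w(C)/\sigma,\ N\log\big(1+D(C)/(\sigma\sqrt{2\pi})\big)\big\}$.*

*Proof.* Statement (a) is Grünbaum's inequality for log-concave densities [15, Lemma 5.12]. The bound $w(C)/\sigma$ is McMullen's inequality [16], in the Gaussian form of [24]. The other two bounds follow by comparing $C$ with a point in it and with a cube of side $D(C)$ containing it. For the cube, the integral factors over the coordinates. ∎

**Lemma 2.2.** *Let $B$ be a linear map into a Euclidean space with $\|Bx\|\le\beta|x|$ for all $x$. Then $w(B\mathbb B)\le\beta\sqrt{2\log2n}$ for the $\ell_1$ norm, and $w(B\mathbb B)\le\beta\sqrt{8n}$ for the nuclear norm.*

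*Proof.* In the first case, the width is the expected maximum of $2n$ centered Gaussian variables with variances at most $\beta^2$. In the second, it is the expected maximum of $\langle\gamma,B(uv^\top)\rangle$ over unit vectors $u,v$. We have

$$\|B(uv^\top-u'v'^\top)\|^2\le2\beta^2(\|u-u'\|^2+\|v-v'\|^2).$$

The Sudakov–Fernique inequality [23] therefore bounds this expectation by that of the maximum of $\sqrt2\beta(\langle\gamma_1,u\rangle+\langle\gamma_2,v\rangle)$, where $\gamma_1,\gamma_2$ are independent standard Gaussian vectors in $\mathbb R^n$. The latter is at most $\beta\sqrt{8n}$. ∎

## 3 A centroid framework for skew composite inclusions

This section studies the inclusion $0\in\partial h(z)+Sz$ in an $N$-dimensional space. Here $h(z)=\sum_ih_i(z_i)$ is a block-separable proper closed convex function and $S^*=-S$. For $\tilde z\in\operatorname{dom}h$, define

$$\Phi(\tilde z,z):=h(\tilde z)-h(z)+\langle Sz,\tilde z\rangle,$$

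which is convex in $\tilde z$ and concave in $z$. We consider the following problem.

**(P)** Given a nonempty compact convex set $Z$ and $\eta>0$, find $\hat z\in\operatorname{dom}h$ such that $\Phi(\hat z,z)\le\eta$ for all $z\in Z$.

Let $\Lambda$ be the operator which multiplies block $i$ by a stepsize $\lambda_i>0$, and put

$$M:=\Lambda^{-1/2}+\Lambda^{1/2}S.$$

This operator is invertible, since $\Lambda^{-1}+S$ has a positive definite symmetric part. The first result turns one resolvent evaluation per block into an affine bound on $\Phi$.

**Lemma 3.1.** *Given $\bar z$, let*

$$\tilde z:=(I+\Lambda\partial h)^{-1}(\bar z-\Lambda S\bar z),\qquad\delta:=\Lambda^{-1/2}(\tilde z-\bar z).\tag{7}$$

*Then $\Phi(\tilde z,z)\le\langle\delta,Mz-M\bar z\rangle-\|\delta\|^2$ for every $z$.*

*Proof.* Write $d=\tilde z-\bar z$ and $r=z-\bar z$. Since $-S\bar z-\Lambda^{-1}d\in\partial h(\tilde z)$,

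$$\Phi(\tilde z,z)\le\langle\Lambda^{-1}d,r-d\rangle+\langle S\bar z,r-d\rangle+\langle S(\bar z+r),\bar z+d\rangle.$$

By skew-symmetry, the last two terms add up to $\langle Sr,d\rangle$. The right-hand side therefore equals $\langle\delta,Mr\rangle-\|\delta\|^2$. ∎

**[Algorithm 1] Centroid framework for problem (P):**

0) Set $\sigma=\sqrt\eta/2$, $C_0=MZ$ and $k=1$.

1) Let $\bar\zeta_k$ be the mean of the density proportional to $\exp(-\operatorname{dist}(\zeta,C_{k-1})^2/(2\sigma^2))$.

2) Compute $(\tilde z_k,\delta_k)$ from (7) with $\bar z=M^{-1}\bar\zeta_k$, and set
$$c_k(\zeta):=\langle\delta_k,\zeta-\bar\zeta_k\rangle-\|\delta_k\|^2,\qquad C_k:=\{\zeta\in C_{k-1}:c_k(\zeta)\ge\eta\}.$$

3) If $C_k\ne\emptyset$, set $k\leftarrow k+1$ and go to step 1. Otherwise, find a probability vector $p$ with $\sum_{j\le k}p_jc_j\le\eta$ on $C_0$, and output $\hat z=\sum_{j\le k}p_j\tilde z_j$.

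**end**

Two remarks explain step 3. First, $C_k=\emptyset$ means that $\max_{C_0}\min_jc_j<\eta$, so $p$ exists by the minimax theorem. Second, Lemma 3.1 and the convexity of $\Phi(\cdot,z)$ show that the output solves (P).

The next lemma is the key estimate.

**Lemma 3.2.** *If $C_k\ne\emptyset$, then $\mathcal W_\sigma(C_k)\le e^{-1/10}\,\mathcal W_\sigma(C_{k-1})$.*

*Proof.* Since $C_k\neq\emptyset$, we have $\delta_k\ne0$. Put $u=\delta_k/\|\delta_k\|$. Every $\zeta\in C_k$ satisfies

$$\langle u,\zeta-\bar\zeta_k\rangle\ge\frac{\eta}{\|\delta_k\|}+\|\delta_k\|\ge2\sqrt\eta=4\sigma.\tag{8}$$

Let $\xi$ have the log-concave density of step 1, let $P$ be the projection onto $C_{k-1}$, and put $\psi(\zeta)=\langle u,\zeta-P\zeta\rangle$. The function $\psi$ is $1$-Lipschitz, and the derivative of the log-density in direction $u$ is $-\psi/\sigma^2$. The density has Gaussian tails, so integration by parts along $u$ gives

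$$\mathbb E\,\psi(\xi)^2=\sigma^2\,\mathbb E\,\partial_u\psi(\xi)\le\sigma^2.$$

Hence $\psi(\xi)\ge-2\sigma$ with probability at least $3/4$. By Proposition 2.1(a), $\langle u,\xi-\bar\zeta_k\rangle\le0$ with probability at least $1/e$. Thus, with probability at least $1/e-1/4$,

$$\langle u,P\xi-\bar\zeta_k\rangle\le2\sigma.$$

On this event, (8) gives $\|P\xi-\zeta\|\ge2\sigma$ for all $\zeta\in C_k$. Since $C_k\subseteq C_{k-1}$, the projection inequality yields

$$\|\xi-\zeta\|^2\ge\|\xi-P\xi\|^2+\|P\xi-\zeta\|^2\ge\operatorname{dist}(\xi,C_{k-1})^2+4\sigma^2.$$

Off this event, we still have $\operatorname{dist}(\xi,C_k)\ge\operatorname{dist}(\xi,C_{k-1})$. Consequently,

$$\frac{\mathcal W_\sigma(C_k)}{\mathcal W_\sigma(C_{k-1})}=\mathbb E\exp\frac{\operatorname{dist}(\xi,C_{k-1})^2-\operatorname{dist}(\xi,C_k)^2}{2\sigma^2}\le1-\Big(\frac1e-\frac14\Big)(1-e^{-2})<0.9<e^{-1/10}.\qquad∎$$

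**Proposition 3.3.** *Problem (P) can be solved with at most*

$$1+\min\left\{\frac{20\,w(MZ)}{\sqrt\eta},\ \ 10N\log\Big(1+\frac{D(MZ)}{\sqrt\eta}\Big),\ \ \frac{D(MZ)^2}{4\eta}\right\}$$

*evaluations of (7).*

*Proof.* By Lemma 3.2 and the inequality $\mathcal W_\sigma\ge1$, Algorithm 1 stops within $1+10\log\mathcal W_\sigma(MZ)$ iterations. Proposition 2.1(b) gives the first two bounds.

For the third, take any $\bar\zeta_1\in MZ$ and replace step 1 by the Peaceman–Rachford update [13], $\bar\zeta_{k+1}=\bar\zeta_k+2\delta_k$. Then $4c_k(\zeta)=\|\zeta-\bar\zeta_k\|^2-\|\zeta-\bar\zeta_{k+1}\|^2$. The average of $c_1,\dots,c_k$ is therefore at most $D(MZ)^2/(4k)$ on $MZ$, and we output the average of the $\tilde z_j$. ∎

## 4 A restarted centroid method for problem (1)

This section applies the framework to (1). The gradient of $f$ becomes a third block of variables, and restarts confine that block to sets of decreasing width.

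For $z=(x,y,s)\in\mathcal X\times\mathcal Y\times\mathcal X$, let

$$h(z):=g_1(x)+g_2(y)+f^*(s),\qquad Sz:=(A^*y+s,\,-Ax,\,-x),$$

where $f^*$ is the conjugate of $f$. Since $f$ is known, (7) costs one resolvent evaluation of $g_1$ and one of $g_2$. Define

$$F(x,s):=f(x)+f^*(s)-\langle s,x\rangle\ge0,\qquad\Gamma(\tilde z):=\sup\{\Phi(\tilde z,z):z\in U\times V\times\mathcal X\}.$$

For $\tilde z,z\in\operatorname{dom}h$, direct substitution gives

$$\Phi(\tilde z,z)=\Psi(\tilde x,y)-\Psi(x,\tilde y)+F(x,\tilde s)-F(\tilde x,s).$$

As $F(\tilde x,\nabla f(\tilde x))=0$, it follows that

$$\operatorname{gap}(\tilde x,\tilde y)\le\Gamma(\tilde z),\qquad\Phi(\tilde z,z)\le\Gamma(\tilde z)-F(\tilde x,s)\quad\forall z\in U\times V\times\mathcal X.\tag{9}$$

The point $z^*=(x^*,y^*,s^*)$ with $s^*=\nabla f(x^*)$ satisfies $-Sz^*\in\partial h(z^*)$. Hence

$$\Phi(\tilde z,z^*)\ge0\qquad\forall\tilde z\in\operatorname{dom}h.\tag{10}$$

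Put $D_0^2=D(U)^2+D(V)^2$ and $\Delta_0=(L_f+\|A\|)D_0^2$. The following lemma supplies a starting point.

**Lemma 4.1.** *Given $(\bar x,\bar y)\in U\times V$, $\bar s\in\mathcal X$ and $\lambda>0$, let*

$$\tilde x=\operatorname{prox}_{\lambda g_1}(\bar x-\lambda(\bar s+A^*\bar y)),\qquad\tilde y=\operatorname{prox}_{\lambda g_2}(\bar y+\lambda A\bar x),$$

*and put $\rho=\|(\tilde x-\bar x,\tilde y-\bar y)\|$. Then:*

*(a) for all $x\in X\cap U$ and $y\in Y\cap V$,*
$$\begin{aligned}&g_1(\tilde x)-g_1(x)+g_2(\tilde y)-g_2(y)+\langle\bar s,\tilde x-x\rangle+\langle A\tilde x,y\rangle-\langle Ax,\tilde y\rangle\\&\qquad\le\langle A(\tilde x-\bar x),y-\bar y\rangle-\langle A(x-\bar x),\tilde y-\bar y\rangle+\frac{D_0^2-\rho^2}{2\lambda};\end{aligned}$$

*(b) if $\bar s=\nabla f(\bar x)$ and $1/\lambda=L_f+\|A\|$, then $\Gamma(\tilde x,\tilde y,\bar s)\le\Delta_0$.*

*Proof.* (a) The point $\tilde x$ minimizes $g_1+\langle\bar s+A^*\bar y,\cdot\rangle+\|\cdot-\bar x\|^2/(2\lambda)$, and $\tilde y$ minimizes $g_2-\langle A\bar x,\cdot\rangle+\|\cdot-\bar y\|^2/(2\lambda)$. Compare the minimum values with the values at $x$ and $y$, and add the two inequalities.

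(b) The quantity $\Phi((\tilde x,\tilde y,\bar s),z)$ equals the left-hand side of (a) plus $F(\tilde x,\bar s)-F(\tilde x,s)$. This last difference is at most $L_f\rho^2/2$. The two inner products on the right of (a) total at most $\|A\|\rho D_0\le\|A\|(\rho^2+D_0^2)/2$. The terms in $\rho^2$ cancel, and what remains is at most $\Delta_0$. ∎

The next lemma shows that it suffices to solve (P) with the third block restricted to a small set.

**Lemma 4.2.** *Suppose that $z_0=(x_0,y_0,s_0)$ satisfies $\Gamma(z_0)\le\Delta$ with $\Delta>0$, and let $W:=\{s:F(x_0,s)\le2\Delta\}$. Then:*

*(a) $W$ is nonempty, compact and convex, with $D(W)\le4\sqrt{L_f\Delta}$ and $w(W)\le2\sqrt{\tau\Delta}$;*

*(b) if $\hat z$ solves (P) with $Z=U\times V\times W$ and $\eta=\Delta/2$, then $z_+=(z_0+\hat z)/2$ satisfies $\Gamma(z_+)\le3\Delta/4$.*

*Proof.* (a) The function $F(x_0,\cdot)$ is closed and convex, vanishes at $\nabla f(x_0)$, and is at least $\|\cdot-\nabla f(x_0)\|^2/(2L_f)$. This proves everything except the width bound.

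For $s\in W$ and $t>0$, the definition of $f^*$ gives

$$t\langle s,\gamma\rangle\le f(x_0+t\gamma)-f(x_0)+2\Delta.$$

Adding the independent coordinates of $\gamma$ one at a time and using A.2, we obtain $\mathbb Ef(x_0+t\gamma)\le f(x_0)+\tau t^2/2$. Thus $w(W)\le\tau t/2+2\Delta/t$, and we take the infimum over $t$.

(b) By convexity and (9),

$$\Phi(z_+,z)\le\frac{3\Delta}4-\frac{F(x_0,s)}2\qquad\forall z\in U\times V\times W.\tag{11}$$

It remains to consider $z\in(U\times V\times\mathcal X)\cap\operatorname{dom}h$ with $F(x_0,s)>2\Delta$. By (9) and (10), $F(x_0,s^*)\le\Delta$. A closed convex function is continuous on any segment in its domain, so some $z'$ strictly between $z^*$ and $z$ has $F(x_0,s')=2\Delta$. Now (10) and (11) give $\Phi(z_+,z')<0\le\Phi(z_+,z^*)$. By concavity, $\Phi(z_+,z)<0$. ∎

**[Algorithm 2] Restarted centroid method for problem (1):**

0) Compute $z_0$ by Lemma 4.1(b), and set $\Delta=\Delta_0$.

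1) If $\Delta\le\varepsilon$, output $(x_0,y_0)$.

2) Choose $\Lambda$, and use Proposition 3.3 to compute $\hat z$ as in Lemma 4.2(b).

3) Set $z_0\leftarrow(z_0+\hat z)/2$ and $\Delta\leftarrow3\Delta/4$, and go to step 1.

**end**

**Theorem 4.3.** *Assume A.1–A.3. Let $J=\log(2+\Delta_0/\varepsilon)$ and, for $\mu\in\{w,D\}$, let*

$$\Theta_\mu:=\mu(U)\,\mu(A^*V)+\mu(V)\,\mu(AU).$$

*Algorithm 2 outputs a point of $X\times Y$ whose gap (5) is at most $\varepsilon$. With suitable choices in step 2, its number of resolvent evaluations is bounded by any one of*

$$\mathcal O\Big(J+\sqrt{\Theta_w/\varepsilon}+\big(\tau\,w(U)^2/\varepsilon\big)^{1/4}\Big),\tag{12}$$

$$\mathcal O\Big(J+\Theta_D/\varepsilon+D(U)\sqrt{L_f/\varepsilon}\Big),\tag{13}$$

$$\mathcal O\big((\dim\mathcal X+\dim\mathcal Y)\,J^2\big).\tag{14}$$

*Proof.* Correctness follows from Lemmas 4.1 and 4.2 and from (9). There are $\mathcal O(J)$ stages. In each, $MZ$ is contained in

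$$\big(\lambda_1^{-1/2}U+\lambda_1^{1/2}(A^*V+W)\big)\times\big(\lambda_2^{-1/2}V-\lambda_2^{1/2}AU\big)\times\big(\lambda_3^{-1/2}W-\lambda_3^{1/2}U\big).$$

Apply (6), and use $\inf_{\lambda>0}(\lambda^{-1/2}p+\lambda^{1/2}q)=2\sqrt{pq}$ in each block. By the Cauchy–Schwarz inequality, $\Lambda$ can be chosen so that

$$\mu(MZ)^2\le12\big(\Theta_\mu+2\mu(U)\mu(W)\big)+\Delta.\tag{15}$$

For $\mu=w$, Lemma 4.2(a) and the first bound of Proposition 3.3 show that the stage costs

$$\mathcal O\Big(1+\sqrt{\Theta_w/\Delta}+\big(\tau\,w(U)^2/\Delta\big)^{1/4}\Big).$$

For $\mu=D$, the third bound gives $\mathcal O(1+\Theta_D/\Delta+D(U)\sqrt{L_f/\Delta})$. Summing over the geometrically decreasing values $\Delta>\varepsilon$ proves (12) and (13).

Finally, $\Theta_D\le\|A\|D_0^2$, so (15) gives $D(MZ)^2/\Delta=\mathcal O(1+\Delta_0/\varepsilon)$. The second bound of Proposition 3.3 then proves (14). ∎

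Since $\Theta_D\le2\|A\|D(U)D(V)$, the bound (13) recovers (3) up to the additive term $J$.

### 4.1 Specialization to the ℓ₁ and nuclear norms

This subsection proves the upper bounds of Theorem 1.1. For completeness, we first derive the dimension-free term by the technique of [9].

**Proposition 4.4.** *For either norm, $\mathcal N_b=\mathcal O(\kappa^2\log(n\kappa))$.*

*Proof.* For both norms, online mirror descent [10] deterministically chooses $u_t\in\mathbb B$ from $r_1,\dots,r_{t-1}$ so that, whenever all $|r_t|_*\le2a$,

$$\max_{u\in\mathbb B}\sum_{t\le k}\langle r_t,u-u_t\rangle=\mathcal O\big(a\sqrt{k\log n}\big).$$

Use two copies of this rule to choose $\bar x_t$ and $\bar y_t$. Compute $(\tilde x_t,\tilde y_t)$ as in Lemma 4.1, with $U=V=\mathbb B$, $\lambda=8/\varepsilon$ and $\bar s_t=\nabla f(x^a_{t-1})$. Here $(x^a_t,y^a_t)$ is the average of the first $t$ computed pairs, and $x^a_0=0$. Feed the vectors $-A^*(\tilde y_t-\bar y_t)$ and $A(\tilde x_t-\bar x_t)$ to the two copies, respectively.

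Since $|x^a_t-x^a_{t-1}|\le2/t$, smoothness and convexity give, for every $x$,

$$tf(x^a_t)\le(t-1)f(x^a_{t-1})+f(x)+\langle\bar s_t,\tilde x_t-x\rangle+2L/t.$$

Sum these inequalities and those of Lemma 4.1(a), in which $D_0^2=8$. By the convexity of $g_1$ and $g_2$,

$$\operatorname{gap}(x^a_k,y^a_k)\le\frac\varepsilon2+\mathcal O\Big(a\sqrt{\frac{\log n}k}+\frac{L\log2k}k\Big).$$

This is at most $\varepsilon$ for some $k=\mathcal O(\kappa^2\log(n\kappa))$. ∎

*Proof of the upper bounds in Theorem 1.1.* Take $U=V=\mathbb B$. Both norms satisfy $\|x\|\le|x|\le\sqrt n\|x\|$ and $\|s\|\le\sqrt n|s|_*$. Hence $\|Ax\|\le a\sqrt n|x|$, and the same holds for $A^*$. Also $\|A\|\le na$, and we may take $L_f=nL+\varepsilon$. Therefore $J=\mathcal O(\log(n\kappa))$.

The standard basis vectors satisfy $|e_i|=1$, so we may take $\tau=L\dim\mathcal X$. Lemma 2.2 now gives

$$\Theta_w=\mathcal O(a\sqrt n\log n),\qquad\tau w(U)^2=\mathcal O(Ln\log n)\qquad(\ell_1\text{ norm}),$$

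$$\Theta_w=\mathcal O(an^{3/2}),\qquad\tau w(U)^2=\mathcal O(Ln^3)\qquad(\text{nuclear norm}).$$

Thus (12) is $\mathcal O(n^{1/4}\sqrt{\kappa\log n})$ in the first case and $\mathcal O(n^{3/4}\sqrt\kappa)$ in the second. Since $\Theta_D\le8a\sqrt n$, the bound (13) is $\mathcal O(\sqrt n\,\kappa)$. The remaining terms follow from (14) and Proposition 4.4. ∎

## 5 Lower complexity bounds

This section constructs polytopes whose projections reveal their vertices one at a time, and then embeds them in the two geometries. In every instance $g_1$ is an indicator function, so its resolvent is the projection onto $X$ for every $\lambda$. All other data may be disclosed to the method.

### 5.1 A resisting polytope

Let $d$ be even, and let $e_1,\dots,e_{3d},b_1,\dots,b_d$ be orthonormal vectors in $\mathcal X$. Put $E=\operatorname{span}\{e_l\}$ and $\bar b=d^{-1}\sum_jb_j$. Define $Q:\mathcal X\to\mathbb R^d$ by $(Qx)_j=\langle b_j-\bar b,x\rangle$.

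Fix $\alpha>0$ and a point $x_c$ with $Qx_c=0$. Call a polytope *admissible* if it is the convex hull of points

$$v_i=x_c+\alpha(u_i+b_{\pi(i)}),\qquad i=1,\dots,d,$$

where $\pi$ is a permutation and the vectors $u_i\in E$ satisfy

$$\|u_i\|\le2\sqrt d,\qquad\max_l|\langle u_i,e_l\rangle|\le4,\qquad\sum_l\langle u_i,e_l\rangle=0.\tag{16}$$

The barycenter $x^*=d^{-1}\sum_iv_i$ of such a polytope satisfies $Qx^*=0$.

**Lemma 5.1.** *Consider a deterministic procedure which requests fewer than $d/2$ projections onto $X$ and then outputs $\hat x$. There is an admissible $X$ for which either $\hat x\notin X$ or $\|Q\hat x\|\ge\alpha/\sqrt d$.*

*Proof.* After translating and scaling, we may assume that $x_c=0$ and $\alpha=1$. Let $c_1,c_2,\dots$ be the query points. Treat $\hat x$ as one more query, and let all later $c_t$, up to $t=d$, be zero.

On receiving $c_t$, let $\pi(t)$ be an unused index $j$ which maximizes $\langle c_t,b_j\rangle$. Put $r_{t-1}=q_1+\dots+q_{t-1}$, and choose a unit vector $q_t\in E$ orthogonal to

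- $q_1,\dots,q_{t-1}$ and $c_1,\dots,c_t$;
- $\sum_le_l$;
- every $e_l$ with $|\langle r_{t-1},e_l\rangle|>1$.

Since $\|r_{t-1}\|^2=t-1$, these are at most $3t-1<3d$ conditions, so $q_t$ exists. Set

$$u_t=r_{t-1}+r_t=2(q_1+\dots+q_{t-1})+q_t.$$

By the last condition and induction, every coordinate of every $r_t$ has absolute value at most $2$. Hence (16) holds. Answer the query with the projection $x$ of $c_t$ onto $\operatorname{conv}\{v_1,\dots,v_t\}$.

We claim that $x$ is also the projection of $c_t$ onto the final polytope $X$. We know that $\langle c_t-x,v_i-x\rangle\le0$ for $i\le t$. It therefore suffices to show that $\langle c_t-x,v_j-v_t\rangle\le0$ for $j>t$. We have

$$v_j-v_t=q_t+2\sum_{t<l<j}q_l+q_j+b_{\pi(j)}-b_{\pi(t)}.$$

Each $q_l$ with $l\ge t$ is orthogonal to $c_t$, so the choice of $\pi(t)$ gives $\langle c_t,v_j-v_t\rangle\le0$. Write $x=\sum_{i\le t}p_iv_i$. Then $\langle x,q_t\rangle=p_t=\langle x,b_{\pi(t)}\rangle$, and $x$ is orthogonal to the other vectors in the display. Thus $\langle x,v_j-v_t\rangle=0$, which proves the claim.

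The procedure therefore behaves on $X$ exactly as in this construction. If $\hat x\in X$, it equals its own projection, so it is a convex combination of at most $d/2$ vertices. Then $Q\hat x=p-d^{-1}\mathbf 1$ for a probability vector $p$ with at most $d/2$ nonzero entries. Hence $\|Q\hat x\|^2=\|p\|^2-1/d\ge1/d$. ∎

The next lemma converts this into a lower bound on the gap.

**Lemma 5.2.** *Suppose that every admissible polytope has its barycenter in $\mathbb B$, and that $B=\beta Q$, with $\beta>0$, satisfies $\|Bx\|\le|x|$. Let $Y\subseteq\mathbb B$ be compact and convex. Suppose that $A$ satisfies (4), vanishes on $\ker B$, has $A^*y^*=0$ for some $y^*\in Y$, and obeys*

$$\max_{y\in Y}\langle Ax,y\rangle\ge c_0a\|Bx\|\qquad\forall x$$

*with $c_0>0$. If $\theta:=\alpha\beta/\sqrt d$ satisfies $\theta\kappa>1/c_0+\sqrt2$, then $\mathcal N_g\ge d/2$. If, in addition, all admissible polytopes lie in $\mathbb B$, then $\mathcal N_b\ge d/2$.*

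*Proof.* Take $f(x)=L\|Bx\|^2/2$, which satisfies (4). Let $g_1$ and $g_2$ be the indicator functions of an admissible $X$ and of $Y$. Since $Bx^*=0$, the pair $(x^*,y^*)$ is a saddle-point in $\mathbb B\times\mathbb B$, and $\Psi(x^*,\cdot)=0$ on $Y$.

Suppose that a method uses fewer than $d/2$ evaluations. On the polytope of Lemma 5.1, its output is infeasible or satisfies

$$\operatorname{gap}(\hat x,\hat y)\ge\max_{y\in Y}\Psi(\hat x,y)\ge c_0a\theta+L\theta^2/2.$$

If the right-hand side were at most $\varepsilon$, we would have $\theta\kappa\le1/c_0+\sqrt2$. ∎

### 5.2 The ℓ₁ norm

Let $d\ge2$ be a power of two with $4d\le n$, and let $\ell$ be an integer with $1\le\ell\le\ell_0:=\lfloor n/d\rfloor-3$. Note that $\ell_0\ge n/(5d)$.

Take $e_1,\dots,e_{3d}$ to be the first coordinate vectors. Among the other coordinates choose $d$ disjoint blocks of size $\ell$, and let $b_j$ be $\ell^{-1/2}$ times the indicator vector of block $j$. Set $\alpha=1/(13d)$ and $\beta=\sqrt\ell$. Then $Bx$ is the vector of block sums minus their mean, so $\|Bx\|\le|x|$.

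Let $H$ be a $d\times d$ Hadamard matrix whose first row is $\mathbf 1^\top$. The matrix $HB$ has entries in $\{0,\pm1\}$ and a zero first row. Form $A$ by stacking $aHB$, $-aHB$ and $n-2d$ zero rows. Let $Y$ be the unit simplex and let $y^*$ be its first vertex. Then $A^*y^*=0$ and

$$\max_{y\in Y}\langle Ax,y\rangle=a\|HBx\|_\infty\ge a\|HBx\|/\sqrt d=a\|Bx\|.$$

Thus $c_0=1$ and $\theta=\sqrt\ell/(13d^{3/2})$.

For the general class, take $\ell=\ell_0$ and $x_c=-\alpha\bar b$. The barycenter is $\alpha d^{-1}\sum_iu_i$, whose $\ell_1$ norm is at most $12d\alpha<1$ by (16). We obtain

$$\theta\ge\frac{\sqrt n}{30\,d^2}.\tag{17}$$

For the bounded class, take $\ell=\min\{\ell_0,d^2\}$ and

$$x_c=\frac{1-\alpha\sqrt\ell}{3d}\sum_le_l.$$

Since $\alpha\sqrt\ell\le1/13$, the first $3d$ coordinates of $x_c$ are at least $4\alpha$. By (16), each $v_i$ is nonnegative and its coordinates sum to one. Every admissible polytope therefore lies in the unit simplex, and

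$$\theta\ge\frac1{30}\min\Big\{\frac1{\sqrt d},\frac{\sqrt n}{d^2}\Big\}.\tag{18}$$

### 5.3 The nuclear norm

In this subsection, $c,C,C_1,C_2$ denote positive absolute constants. We use two standard facts about a matrix $G$ with independent standard Gaussian entries.

- If its dimensions are $p\ge q$, in either order, its $q$-th singular value is at least $\sqrt p-\sqrt q-t$ with probability at least $1-e^{-t^2/2}$ [5].
- For subsets $K,K'$ of the Euclidean unit balls, Chevet's inequality [23] gives $\mathbb E\sup_{x\in K,\,y\in K'}\langle Gx,y\rangle\le C(w(K)+w(K'))$.

Let $d\ge100$ be even, and let $m\le n$ satisfy $d\le m^2/100$. Put $R=\sqrt{d+m}$. We work with $m\times m$ matrices, placed in a corner of an $n\times n$ matrix. This is harmless, since padding with zeros preserves the nuclear and operator norms, and extracting a corner does not increase them.

Choose $e_1,\dots,e_{3d}$ to be matrix units in the first $\lceil3d/m\rceil$ rows. Matrices in $E$ have rank at most $4R^2/m$, so (16) gives $|u_i|\le4R\sqrt{d/m}$. Set

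$$\alpha=\frac{\sqrt m}{5R\sqrt d},\qquad\text{so that}\qquad\alpha|u_i|\le\frac45.$$

Let $G:E^\perp\to\mathbb R^d$ be Gaussian, and extend it by zero on $E$. We have $\dim E^\perp\ge0.97m^2$. The two facts, Lemma 2.2 and Markov's inequality yield a realization whose $d$ singular values are at least $m/2$ and for which $\|Gx\|\le C_1R|x|/2$. Let $b_1,\dots,b_d$ be an orthonormal basis of the range of $G^*$. Then

$$\|Qx\|\le\frac2m\|Gx\|\le\frac{C_1R}m|x|.$$

We may therefore take $\beta=m/(C_1R)$, which gives

$$\theta=\frac{m^{3/2}}{5C_1\,d\,(d+m)}.$$

By Lemma 2.2, the sets $B\mathbb B$ and $\mathbb B$ have widths at most $\sqrt{8m}$, and both lie in Euclidean unit balls. The same two facts yield a linear map $G':\mathbb R^d\to\mathbb R^{m\times m}$ such that

$$\|G'r\|\ge\frac m2\|r\|\quad\forall r,\qquad|G'Bx|_*\le C_2\sqrt m\,|x|\quad\forall x.$$

Set $A=aG'B/(C_2\sqrt m)$, $Y=\mathbb B$ and $y^*=0$. Then (4) holds, and

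$$\max_{y\in Y}\langle Ax,y\rangle=|Ax|_*\ge\frac{\|Ax\|}{\sqrt m}\ge\frac a{2C_2}\|Bx\|.$$

Now suppose that $100\le d\le n^2/100$. For the general class, take $m=n$ and $x_c=-\alpha\bar b$. The barycenter has nuclear norm at most $4/5$, and

$$\theta\ge c\min\Big\{\frac{n^{3/2}}{d^2},\frac{\sqrt n}d\Big\}.\tag{19}$$

For the bounded class, take $m=\min\{n,d\}$ and $x_c=0$. Since $m\le d$, we have $\alpha|b_j|\le\alpha\sqrt m\le1/5$. All admissible polytopes then lie in $\mathbb B$, and

$$\theta\ge c\min\Big\{\frac{n^{3/2}}{d^2},\frac1{\sqrt d}\Big\}.\tag{20}$$

*Proof of the lower bounds in Theorem 1.1.* Let $T$ be the relevant entry of the table, and let $c'>0$ be a sufficiently small absolute constant.

If $c'T\ge128$, let $d$ be the largest power of two not exceeding $c'T$. The dimension term of $T$ ensures that $d\le n/4$ or $d\le n^2/100$, as required. By the appropriate one of (17)–(20), the other terms ensure that $\theta\kappa>1/c_0+\sqrt2$. Lemma 5.2 then shows that at least $d/2\ge c'T/4$ evaluations are needed.

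If $c'T<128$, it suffices to show that one evaluation is needed. This holds because the output must belong to $X$, and $X$ may be any single point of $\mathbb B$ (or of the simplex). ∎

## 6 Concluding remarks

For deterministic methods, Theorem 1.1 settles up to logarithms how far the geometry proposed in [7] can be exploited under that paper's assumption (2). Two questions remain open.

First, the construction in Lemma 5.1 depends on the method being deterministic. We do not know whether randomization changes the exponents.

Second, Algorithm 2 uses $f$ and $A$ freely and computes exact means of log-concave densities. Such means can be approximated by random walks [1, 15], but we have not analyzed an inexact version, and we claim no bound on running time. It would be useful to know whether (12) can be attained with iterations as cheap as those of [7].
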